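# Subspace Estimation from Incomplete Observations: Exact High-Dimensional Dynamics from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Eldar and Lu showed that Oja's method, GROUSE and PETRELS follow deterministic ODEs during their first $O(n)$ iterations, where $n$ is the ambient dimension. From a random start, these ODEs predict only zero correlation with the true subspace. We determine what happens afterwards. For all three algorithms and any fixed rank, the principal angles follow decoupled ODEs with random initial conditions, uniformly over polynomially many iterations. The initial conditions have explicit chi-square or Wishart limit laws. The data need not be Gaussian, and the number of observed entries per sample may be an arbitrarily small power of $n$. As consequences, we obtain the sharp sample threshold for each direction of the subspace and the steady-state phase transition of PETRELS at every rank.

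## I. Introduction

Streaming subspace estimators are usually started at random, and in many applications they see only a few entries of each sample. Three standard choices are Oja's method [2], GROUSE [3] and PETRELS [4]. Wang, Eldar and Lu [1] found their exact high-dimensional limits over $O(n)$ iterations, with a fixed fraction of the entries observed. Those limits are informative only when the initial estimate is already correlated with the truth, and the random start is posed in [1] as an open problem. Dey [5] recently solved it for Oja's method with rank one, Gaussian data and no missing entries.

This paper solves the problem for all three algorithms, with constant step-size or discount parameters. There are three contributions.

1. *Scaling limits from a random start.* Theorem 1 describes the whole trajectory of all $d$ principal angles. To leading order, the randomness of a run reduces to at most $d$ numbers, whose joint limit law we identify. Repeated signal strengths are allowed.

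2. *Sparse observations and long horizons.* Our limits hold for $n^A$ iterations, for any fixed $A$, except at critical parameter values, where they hold for $An\log n$ iterations. For a generic subspace they need only $n^{\varepsilon}$ observed entries per sample. Theorem 2 gives the corresponding extension for Oja's method and GROUSE from a correlated start.

3. *Phase transitions.* Each recoverable direction emerges after an explicit multiple of $n\log n$ samples. We also find the steady state of PETRELS for every $d$, which [1] analyzed for $d=1$. With matched parameters, PETRELS has the same thresholds as the other two methods and a strictly better steady state.

Section II gives the model and the algorithms. Section III states the theorems and discusses related work, and Section IV draws their consequences. Section V puts the algorithms in a common form and outlines the argument. Complete proofs are in the Supplementary Materials.

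*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and the norm of a pair of matrices is the sum of their norms. The symbol $\preceq$ is the semidefinite order, and $\Rightarrow$ is convergence in law. The rows of $U$ and $X$, written as column vectors, are $u_i$ and $x_i$. Constants do not depend on $n$. A superscript $+$ marks the value after one iteration.

## II. Problem Formulation and Overview of Algorithms

### A. Observation Model

Let $U\in\mathbb R^{n\times d}$ be deterministic with orthonormal columns. The samples are independent copies of
$$s=\alpha^{-1/2}U\mathbf c+\mathbf a,\qquad \mathbb E\,\mathbf c\mathbf c^\top=\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d),\qquad \theta_1\ge\dots\ge\theta_d>0 .$$
With each sample we draw a mask $\Omega=\operatorname{diag}(v_1,\dots,v_n)$ with i.i.d. Bernoulli($\alpha$) entries, and we observe $(\Omega s,\Omega)$.

This is the model of [1] with unit noise variance and $\theta_\ell=\alpha\lambda_\ell^2$, where $\lambda_\ell^2$ is the variance of the $\ell$th signal component. We keep $d$ and $\Theta$ fixed and let $\alpha\in(0,1]$ depend on $n$. Thus $\lambda_\ell^2$ scales as $1/\alpha$, which is the scale of the phase transitions found in [1].

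### B. Oja's Method and GROUSE

Each algorithm starts from $X_0\in\mathbb R^{n\times d}$ with orthonormal columns. It skips a sample unless $\lambda_{\min}(X^\top\Omega X)>\epsilon$. If this test is passed, it computes
$$\hat w=(X^\top\Omega X)^{-1}X^\top\Omega s,\qquad \hat r=\Omega(s-X\hat w).$$
Oja's method with imputation and step size $\tau$ sets
$$\tilde X=X+\tfrac\tau n(X\hat w+\hat r)\hat w^\top,\qquad X^+=\tilde X(\tilde X^\top\tilde X)^{-1/2}.$$
GROUSE sets $\varphi=\tau\|\hat r\|\|\hat w\|/n$ and
$$X^+=X+\Big[(\cos\varphi-1)\frac{X\hat w}{\|\hat w\|}+\sin\varphi\,\frac{\hat r}{\|\hat r\|}\Big]\frac{\hat w^\top}{\|\hat w\|},$$
with $X^+=X$ if $\varphi=0$.

### C. PETRELS

As in [1], we study the simplified version with discount factor $1-\mu/n$:
$$X^+=X+\hat r\hat w^\top R,\qquad (R^+)^{-1}=(1-\tfrac\mu n)R^{-1}+\alpha\hat w\hat w^\top,\qquad R_0=\tfrac{g_0}nI .$$

## III. Main Results: Scaling Limits

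### A. Performance Metric: Principal Angles

Let $\vartheta_1(k)\le\dots\le\vartheta_d(k)$ be the principal angles between the true subspace and the estimate after $k$ samples. If $X_k$ is an orthonormal basis of the estimate, their cosines are the singular values of $Q_k=U^\top X_k$.

### B. Scaling Limits from a Random Start: Main Ideas

Consider the recursion $q_{k+1}=q_k+(bq_k+m_k)/n$. Suppose $b>0$, the $m_k$ are i.i.d. with mean zero and variance one, and $\sqrt n\,q_0$ is an independent standard Gaussian. For large $n$ and $t$, the variable $\sqrt n\,e^{-bt}q_{\lfloor nt\rfloor}$ is nearly Gaussian with variance $1+1/(2b)$. So the early noise acts as a change of initial condition, and $q$ becomes macroscopic near $t=(\log n)/(2b)$.

Two obstacles separate this example from our problem. First, a bias larger than $n^{-1/2}$ in the drift would change the answer, and with sparse observations the ODE approximates the drift far less accurately than that. We show that the bias inherits the rotational symmetry of the start, so that it cannot trigger the escape. Second, weak directions are still microscopic while strong ones pass through their nonlinear transitions. We therefore measure each direction on its own scale, in a moving frame.

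### C. The Scaling Limits of Oja's Method, GROUSE and PETRELS

We make the following assumptions.

- **(A.1)** The entries $a_i$ of $\mathbf a$ are i.i.d. with mean zero and variance one, and $\mathbf c$ has mean zero. Every moment of $a_i$ and of $\mathbf c$ is bounded uniformly in $n$.
- **(A.2)** The variables $\mathbf a,\mathbf c,\Omega$ are independent of each other, across samples, and of $X_0$.
- **(A.3)** For some fixed $\delta>0$, $\max_i\|u_i\|\le\sqrt\alpha\,n^{-\delta}$.
- **(A.4)** The parameters $\tau,\mu,g_0$ are fixed and positive, and $0\le\epsilon\le\epsilon_0\alpha$ for a fixed $\epsilon_0<1$.

For fixed $\alpha$, the incoherence condition $\sum_{ij}U_{ij}^4\le C/n$ of [1] implies (A.3) for every $\delta<1/4$ and large $n$. A uniformly random $U$ satisfies (A.3) with high probability as soon as $\alpha n\ge n^{3\delta}$.

For $d\times d$ matrices $Q$ and $G=G^\top$, put
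$$\Sigma=I+Q^\top\Theta Q,\qquad \Gamma=G\Sigma G,\qquad K=G(\Sigma-I)+\tfrac12\Gamma .$$
Written in an orthonormal basis, the ODEs of [1] are
$$\dot Q=F(Q,G):=\Theta QG-QK^\top,\qquad \dot G=H(Q,G). \tag{1}$$
For Oja's method and GROUSE, $G=\tau I$ and $H=0$. For PETRELS,
$$H=\mu G-\Gamma-\tfrac12(G\Gamma+\Gamma G).$$
On diagonal matrices, (1) splits into $d$ copies of
$$\dot q=qg\Big[\theta(1-q^2)-\frac g2(1+\theta q^2)\Big],\qquad \dot g=g\big[\mu-g(1+g)(1+\theta q^2)\big],\quad g(0)=g_0 . \tag{2}$$
For Oja's method and GROUSE, the second equation is replaced by $g\equiv\tau$.

Let $\bar g(t)$ be the solution for $g$ when $q\equiv0$. It converges exponentially to $g_*$, where $g_*=\tau$ for Oja's method and GROUSE, and $g_*$ is the positive root of $g(1+g)=\mu$ for PETRELS. Define
$$b_\ell=g_*\big(\theta_\ell-\tfrac12g_*\big),\qquad B_\ell(t)=\int_0^t\bar g\,\big(\theta_\ell-\tfrac12\bar g\big)\,ds=b_\ell t+O(1).$$
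Let $d_1$ be the number of positive $b_\ell$. For $\ell\le d_1$, put
$$\gamma_\ell=1+(1+\theta_\ell)\int_0^\infty\bar g(t)^2e^{-2B_\ell(t)}\,dt .$$
Finally, fix $A>1$. The horizon is $k_n=\lfloor n^A\rfloor$ if no $b_\ell$ vanishes, and $k_n=\lfloor An\log n\rfloor$ otherwise.

**Theorem 1 (Random start).** *Assume (A.1)–(A.4), and run any of the three algorithms from a uniformly random orthonormal $X_0$. There are a constant $c>0$ and nonnegative random variables $\chi_1^{(n)},\dots,\chi_{d_1}^{(n)}$ with the following properties.*

*(a) For $\ell\le d_1$, let $q_\ell$ solve (2) with $\theta=\theta_\ell$ and*
$$q_\ell(0)=\big(\gamma_\ell\chi_\ell^{(n)}/n\big)^{1/2}.$$
*For $\ell>d_1$, let $q_\ell\equiv0$. Write $q_{(1)}\ge\dots\ge q_{(d)}$ for these values in decreasing order. Then, with probability tending to one,*
$$\max_{k\le k_n}\ \max_{\ell\le d}\ \big|\cos\vartheta_\ell(k)-q_{(\ell)}(k/n)\big|\le n^{-c}.$$

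*(b) We have $(\chi_\ell^{(n)})_\ell\Rightarrow(\chi_\ell)_\ell$. For each maximal group $\{j+1,\dots,j+m\}$ of indices with equal $\theta_\ell$, the variables $\chi_{j+1}\ge\dots\ge\chi_{j+m}$ are distributed as the squared singular values of an $m\times(d-j)$ standard Gaussian matrix. Different groups are independent.*

In particular, if the $\theta_\ell$ are distinct, the $\chi_\ell$ are independent chi-square variables with $d-\ell+1$ degrees of freedom.

**Theorem 2 (Correlated start).** *Assume (A.1)–(A.4) and that no $b_\ell$ vanishes. Run Oja's method or GROUSE from a deterministic $X_0$ whose rows obey the bound in (A.3), with $\|Q_0^{-1}\|$ bounded. Let $Q^\circ(t)$ solve (1) from $Q_0$. For every $\varepsilon>0$, with probability tending to one,*
$$\max_{k\le n^A}\big\|Q_kQ_k^\top-Q^\circ(k/n)Q^\circ(k/n)^\top\big\|\le n^{-\delta+\varepsilon}.$$

When all rows of $U$ and $X_0$ have norm at most $n^{-1/2+o(1)}$, this gives the rate $n^{\varepsilon}/\sqrt{\alpha n}$. For fixed $\alpha$, that is the finite-horizon rate of [1] up to the factor $n^\varepsilon$.

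### D. Related Work

The closest work besides [1] is Dey's [5]. It treats Oja's method and a spherical variant with $d=1$, $\alpha=1$ and Gaussian data. It identifies the sharp threshold and the law of the overlap in the critical window. Propositions 1 and 2 below reduce to its formulas in that case. Theorem 1 goes further by treating higher rank, missing entries, non-Gaussian data and the adaptive matrix step of PETRELS, with a pathwise bound over the whole run.

Ben Arous, Gheissari and Jagannath found the $n\log n$ time scale for rank-one problems of this type [6], and diffusive limits near the uninformative point [7]. Universality of finite-horizon ODE limits is proved in [8]. Successive recovery of several directions by online SGD has been studied for spiked tensors [9] and quadratic networks [10], with fully observed Gaussian data. Nonasymptotic bounds are known for Oja's method [11] and for GROUSE [12]. In [12], the guarantee with missing entries is local.

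Several ideas used here come from earlier work. Random initial conditions in fluid limits appear in Barbour, Chigansky and Klebaner [13]. The exact correspondence between Oja and GROUSE steps in Section V is due to Balzano [14]. Tracking the empirical law of the rows follows Wang, Mattingly and Lu [15]. The notation $\prec$ in the proofs is borrowed from random matrix theory.

## IV. Implications of High-Dimensional Analysis

### A. Phase Transitions and Steady States

For $\ell\le d_1$, let $g_\ell^*=\tau$ for Oja's method and GROUSE. For PETRELS, let $g_\ell^*$ be the positive root of
$$2(1+\theta_\ell)\,g(1+g)=\mu(2+g).$$
In all cases put
$$p_\ell=\frac{2\theta_\ell-g_\ell^*}{\theta_\ell(2+g_\ell^*)}. \tag{3}$$

**Proposition 1.** *In the setting of Theorem 1, let $k\le k_n$ and $k/(n\log n)\to a\in(0,\infty]$, where $2ab_j\ne1$ for all $j$. Then $\cos^2\vartheta_\ell(k)$ converges in probability to $p_\ell$ if $2ab_\ell>1$, and to $0$ otherwise.*

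*Proof.* By Theorem 1 and Lemma 6 below, $q_j(k/n)^2$ tends to $p_j$ if $2ab_j>1$, and to $0$ otherwise. The value $g_j^*$ is nonincreasing in $\theta_j$. The right side of (3) increases in $\theta_\ell$ and decreases in $g_\ell^*$. So these limits are already in decreasing order. ∎

Thus PETRELS recovers the $\ell$th direction when $\mu<2\theta_\ell(1+2\theta_\ell)$, and fails to do so when the inequality is reversed. For all three methods, the threshold for the last direction is smallest when $g_*=\theta_d$. It is then $n\log n/(\alpha^2\lambda_d^4)$ samples.

If $\mu=\tau(1+\tau)$, the three algorithms have the same thresholds. For PETRELS, however, $g_\ell^*(1+g_\ell^*)=\mu/(1+\theta_\ell p_\ell)<\mu$, so $g_\ell^*<\tau$. By (3), PETRELS is then strictly more accurate in every recovered direction.

### B. Oja's Method and GROUSE: Analytical Solutions

**Proposition 2.** *For Oja's method or GROUSE in the setting of Theorem 1, let $\ell\le d_1$, $s\in\mathbb R$ and $k=\lfloor n\log n/(2b_\ell)+ns\rfloor$. If $k\le k_n$, then*
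$$\cos^2\vartheta_\ell(k)\Rightarrow\frac{p_\ell\,\chi_\ell\,e^{2b_\ell s}}{p_\ell^2+\chi_\ell\,e^{2b_\ell s}} .$$

*Proof.* Here $\gamma_\ell=1+\tau(1+\theta_\ell)/(2\theta_\ell-\tau)=1/p_\ell$. Solving (2) gives
$$q_\ell(t)^{-2}=p_\ell^{-1}+\big(q_\ell(0)^{-2}-p_\ell^{-1}\big)e^{-2b_\ell t}.$$
At the given time, stronger groups have reached their steady states and weaker groups are negligible. The group containing $\ell$ is ordered by its $\chi$'s. Now apply Theorem 1. ∎

## V. Derivation of the ODEs and Proof Outline

### A. A Common Form of the Updates

Apart from the test, PETRELS is invariant under $(X,R)\mapsto(XT,T^\top RT)$ for invertible $T$. From now on, $X$ denotes its estimate orthonormalized after every step, and $G=nR$ in that basis. Since $X^\top\hat r=0$, the Gram matrix of the unnormalized iterate is nondecreasing, hence $\succeq I$. So for all three algorithms the test is passed whenever
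$$Z:=\alpha^{-1}X^\top\Omega X\quad\text{satisfies}\quad\lambda_{\min}(Z)>\epsilon_0 .$$

Put $\omega=\sqrt\alpha\,\hat w$, $r=\hat r/\sqrt\alpha$ and $\xi=\alpha^{-1/2}X^\top\Omega\mathbf a$. Then
$$\omega=Z^{-1}\big(\alpha^{-1}X^\top\Omega U\mathbf c+\xi\big),\qquad r_i=\frac{v_i}{\sqrt\alpha}\Big(a_i+\frac{u_i^\top\mathbf c-x_i^\top\omega}{\sqrt\alpha}\Big). \tag{4}$$
With $\zeta=\|r\|^2/n$, all three updates take the form
$$X^+=\big(X+\tfrac1nr\eta^\top\big)N^{-1},\qquad \eta=\beta G\omega,\qquad N=\big(I+\tfrac\zeta n\eta\eta^\top\big)^{1/2}. \tag{5}$$

- For GROUSE, $\beta=\tan\varphi/\varphi$, provided $\varphi<\pi/2$.
- For Oja's method, $\beta=(1+\tau\|\omega\|^2/(\alpha n))^{-1}$. Indeed, $\tilde X=(X+\frac1nr\eta^\top)(I+\frac{\tau}{\alpha n}\omega\omega^\top)$, and the last factor commutes with $N$.
- For PETRELS, $\beta=1$, and in addition
$$G^+=N^{-1}\big[(1-\tfrac\mu n)G^{-1}+\tfrac1n\omega\omega^\top\big]^{-1}N^{-1}. \tag{6}$$

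To leading order, $\beta=\zeta=1$ and $\omega=Q^\top\mathbf c+\xi$, which has covariance $\Sigma$. Averaging (5) and (6) then gives (1). Lemma 2 makes this precise.

### B. Main Steps of the Proofs

Sections S-I to S-III show that $(Q_k,G_k)$ is close to an approximate solution of (1) whose error is nearly invariant under rotations. Section S-IV studies the system (2). Section S-V treats a short initial phase, which produces the variables $\chi_\ell^{(n)}$. Section S-VI follows the rest of the trajectory by a deterministic argument. Section S-VII proves Theorem 2.

## VI. Conclusion

From a random start, the three algorithms follow the ODEs of [1] with explicit random initial conditions, even when almost all entries are missing. The exponent $c$ in Theorem 1 has not been optimized. We have not treated growing rank, time-varying $\tau$, bounded $\alpha n$, or the version of PETRELS that keeps one matrix per coordinate.

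---

# Supplementary Materials

## S-I. Conventions and a Martingale Estimate

We write $\mathsf A\prec\mathsf B$, or $\mathsf A=O_\prec(\mathsf B)$, if for all $\varepsilon,D>0$ we have $\mathbb P(\|\mathsf A\|>n^\varepsilon\mathsf B)\le n^{-D}$ for large $n$, uniformly in all indices. Such bounds survive unions over polynomially many indices. A variable with all moments bounded is $O_\prec(1)$.

Fix $\delta'\in(0,\delta)$, and put $\rho=n^{-\delta'}$ and $\nu=\rho\sqrt\alpha$. Some row of $U$ has norm at least $n^{-1/2}$, so (A.3) gives
$$n^{-1/2}\le\sqrt\alpha\,n^{-\delta}\le\nu\le\rho,\qquad(\alpha n)^{-1/2}\le\rho .$$

Write $Y=(Q,G)$ and $\mathcal F=(F,H)$. For an orthogonal $d\times d$ matrix $O$, put $Y^O=(QO,O^\top GO)$. Then $\mathcal F(Y^O)=\mathcal F(Y)^O$.

For Oja's method and GROUSE, let $g_\pm=\tau$. For PETRELS, let $g_+=\max(g_0,g_*)$, and choose $g_-\in(0,g_0]$ with $g_-(1+g_-)(1+\theta_1)\le\mu$. The rectangle $[0,1]\times[g_-,g_+]$ is forward invariant for (2).

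Call a state $(X,G)$ *regular* if
$$\max_i\|x_i\|\le\nu,\qquad \tfrac12g_-I\preceq G\preceq2g_+I,\qquad K+K^\top\succeq\tfrac12g_-^2I. \tag{S-1}$$
The last two conditions hold whenever $Y$ is within $o(1)$ of a diagonal pair with entries in the rectangle. They are invariant under $Y\mapsto Y^O$, and under left multiplication of $Q$ by an orthogonal matrix commuting with $\Theta$.

Let $k_*$ be the first $k$ at which the state is not regular, or $k_n$ if that is smaller. Let $\mathbb E_k$ denote expectation given $X_0$ and the first $k$ samples.

**Lemma 1.** *Let $M_k$ be martingale differences of fixed dimension, zero for $k\ge k_*$, with $\mathbb E_k\|M_k\|^l\le C_ln^{l/2-1}$ for all $l\ge2$. Define $\bar M_0=0$ and $\bar M_{k+1}=(1-\frac1n)\bar M_k+\frac1nM_k$. Then $\bar M_k\prec n^{-1/2}$.*

*Suppose also that $n(z_{k+1}-z_k)=-\mathsf K_kz_k+M_k+f_k$ for $k<k_*$, where $\mathsf K_k$ is bounded and $\mathsf K_k+\mathsf K_k^\top$ is uniformly positive definite. Then, for $k\le k_*$,*
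$$\|z_k\|\le C\Big(\|z_0\|+\max_{j\le k}\|\bar M_j\|+\max_{j<k}\|f_j\|\Big).$$

*Proof.* Rosenthal's martingale inequality [16] states that, for martingale differences $D_j$,
$$\mathbb E\Big\|\sum_jD_j\Big\|^l\le C_l\,\mathbb E\Big(\sum_j\mathbb E_j\|D_j\|^2\Big)^{l/2}+C_l\sum_j\mathbb E\|D_j\|^l .$$
With $D_j=\frac1n(1-\frac1n)^{k-1-j}M_j$, both terms are $O(n^{-l/2})$. This proves the first claim.

For the second, $\tilde z=z-\bar M$ satisfies
$$\tilde z_{k+1}=(I-\mathsf K_k/n)\tilde z_k+\tfrac1n\big[(I-\mathsf K_k)\bar M_k+f_k\big].$$
Here $\|I-\mathsf K_k/n\|\le1-1/(Cn)$ for large $n$, so summing a geometric series gives the bound. ∎

## S-II. Expansion of One Step

Fix a regular state. In this section, expectations are over one new sample. Put $y_i=(u_i,x_i)\in\mathbb R^{2d}$, and define
$$\kappa_0=n^{-1},\qquad\kappa_1=n^{-1/2},\qquad\kappa_p=\nu^{2-p}\quad(p\ge2).$$
Then $\nu^{-1}\le\kappa_{p+1}/\kappa_p\le\sqrt n$ and $\kappa_{2p}=\kappa_{p+1}^2$. Since $\sum_i\|y_i\|^2=2d$ and $\|y_i\|\le2\nu$, we also have $\kappa_p\sum_i\|y_i\|^p\le C_p$.

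For a monomial $f$ of degree $p$ and an integer $j\ge0$, let
$$S_f=\kappa_p\sum_if(y_i),\qquad W_{f,j}=\frac{\kappa_{p+1}}{\sqrt\alpha}\sum_if(y_i)\big(v_ia_i^j-\alpha\,\mathbb Ea_1^j\big).$$
The $S_f$ are bounded, and the entries of $Q$ are among them.

By independence of the coordinates, the joint cumulant of $l\ge2$ variables $W_{f_1,j_1},\dots,W_{f_l,j_l}$ equals $S_{f_1\cdots f_l}$ times a number that does not depend on the state. If the degrees are $p_1,\dots,p_l$ with sum $p$, the absolute value of this number is at most
$$C\alpha^{1-l/2}\,\kappa_p^{-1}\prod_{m=1}^l\kappa_{p_m+1}\le C\rho^{l-2}. \tag{S-2}$$
To see the inequality, write $\kappa_p=\nu^{2-p}(\nu\sqrt n)^{-(2-p)_+}$, and note that at least $(2-p)_+$ of the $p_m$ vanish. In particular, all moments of the $W$'s are bounded.

Call a polynomial in finitely many $S_f$, $W_{f,j}$ and entries of $\mathbf c,G$ *tame* if it has a fixed list of monomials, with coefficients that are bounded in $n$ and independent of the state. A tame polynomial has bounded moments. By the cumulant formula above, its expectation is a tame polynomial in the $S_f$ and $G$ alone.

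Define the operator
$$\mathcal Lf=(GQ^\top\Theta u-Kx)^\top\nabla_xf+\tfrac1{2n}\operatorname{tr}(\Gamma\nabla_x^2f).$$

**Lemma 2.** *The following hold uniformly over regular states.*

*(a) We have $n(S_f^+-S_f)=\Pi_f+O_\prec(1/n)$ and $n(G^+-G)=\Pi_G+O_\prec(1/n)$, where $\Pi_f$ and $\Pi_G$ are tame, and*
$$\mathbb E\Pi_f=\kappa_p\sum_i\mathcal Lf(y_i)+\rho P_f,\qquad\mathbb E\Pi_G=H(Q,G)+\rho P_G .$$
*Here $P_f$ and $P_G$ are tame polynomials in the $S$'s and $G$. Under $(X,G)\mapsto(XO,O^\top GO)$, the families $(\Pi_f)$ and $(P_f)$ transform as $(S_f)$ does, and $\Pi_G$ and $P_G$ transform as $G$ does.*

*(b) We have $n(x_i^+-x_i)=\Pi_i+O_\prec(n^{-1/2})$, where $\mathbb E\|\Pi_i\|^l\le C_l\alpha^{1-l/2}$ for $l\ge2$, and*
$$\mathbb E\Pi_i=GQ^\top\Theta u_i-Kx_i+O(\rho\nu).$$

*Proof.* Write $\simeq$ for equality up to $\rho$ times a tame polynomial. Since $\kappa_p/\kappa_{p+1}\le\nu$,
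$$\frac{\kappa_p}\alpha\sum_if(y_i)v_ia_i^j\simeq S_f\,\mathbb Ea_1^j . \tag{S-3}$$
Thus $Z\simeq I$ and $\alpha^{-1}X^\top\Omega U\simeq Q^\top$. The entries of $\xi$ are $W$'s. In particular, the test fails with probability smaller than any power of $1/n$.

In (4), replace $Z^{-1}$ by its Neumann series, truncated at a fixed order large enough that the error is $O_\prec(n^{-2})$. For Oja's method, truncate the geometric series for $\beta$ in the same way. For GROUSE, replace $\beta$ by $1$. This costs $O_\prec(1/n)$, because $\varphi^2=\tau^2\zeta\|\omega\|^2/n$.

Denote the resulting quantities by $\omega',\eta',r',\zeta'$. By (S-3) and $(\alpha n)^{-1/2}\le\rho$,
$$\omega'\simeq\omega_0:=Q^\top\mathbf c+\xi,\qquad\eta'\simeq\eta_0:=G\omega_0,\qquad\zeta'\simeq1 .$$
These differ from $\omega,\eta,\zeta$ by $O_\prec(1/n)$. All the replacements commute with rotations.

*(a)* The update (5) first adds $r_i\eta/n$ to $x_i$. This changes $nS_f$ by the finite sum
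$$\sum_{l\ge1}\frac{n^{1-l}\kappa_p}{l!}\sum_ir_i^l\,(\eta^\top\nabla_x)^lf(y_i). \tag{S-4}$$
Expand $r_i^l$ using (4). The term with $j$ factors $u_i^\top\mathbf c-x_i^\top\omega$ is a combination of sums (S-3) of degree $p-l+j$. Its coefficients are polynomials in $\mathbf c,\omega,\eta$ multiplied by
$$n^{1-l}\alpha^{1-(l+j)/2}\,\kappa_p/\kappa_{p-l+j}\le(\alpha n)^{1-(l+j)/2}.$$
This factor is at most $\rho$ when $l+j\ge3$, and at most $1$ when $l+j=2$. The remaining term, $(l,j)=(1,0)$, is linear in $\eta$ and the variables $W_{\partial f,1}$, with bounded coefficients. So passing to primed quantities makes (S-4) tame, at a cost $O_\prec(1/n)$.

The update then multiplies by $N^{-1}=I-\frac\zeta{2n}\eta\eta^\top+O_\prec(n^{-2})$. This acts linearly on the $S$'s of degree $p$, which the first stage moved by $O_\prec(1/n)$. It therefore changes $nS_f$ by
$$-\tfrac12\zeta'\kappa_p\sum_i(x_i^\top\eta')\,\eta'^\top\nabla_xf(y_i)+O_\prec(1/n).$$
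Let $\Pi_f$ be the sum of the two primed expressions. It transforms as claimed, and
$$\Pi_f\simeq\kappa_p\sum_i\Big[\Big(\frac{v_ia_i}{\sqrt\alpha}+u_i^\top\mathbf c-x_i^\top\omega_0-\frac{x_i^\top\eta_0}2\Big)\eta_0^\top\nabla_xf(y_i)+\frac{\eta_0^\top\nabla_x^2f(y_i)\,\eta_0}{2n}\Big]. \tag{S-5}$$
The formula for $\mathbb E\Pi_f$ follows from
$$\mathbb E[\alpha^{-1/2}v_ia_i\omega_0]=x_i,\qquad\mathbb E\,\omega_0\mathbf c^\top=Q^\top\Theta,\qquad\mathbb E\,\omega_0\omega_0^\top=\Sigma .$$
For PETRELS, expanding (6) gives
$$\Pi_G=\mu G-\eta'\eta'^\top-\tfrac12\zeta'\big(\eta'\eta'^\top G+G\eta'\eta'^\top\big),$$
whose mean is $\simeq H$. For the other two algorithms, $\Pi_G=0$.

*(b)* Take $\Pi_i=r_i'\eta'-\frac12\zeta'\eta'\eta'^\top x_i$. Since $r_i\prec\alpha^{-1/2}$, the remainder is $O_\prec(n^{-1}\alpha^{-1/2})$, and hence $O_\prec(n^{-1/2})$.

The $i$th summand of $W_{f,j}$ is at most $C\rho(1+|a_i|^j)$ in absolute value, and the other summands are independent of $(v_i,a_i)$. So tame polynomials have bounded moments conditionally on $v_i=1$. This gives the moment bound. Removing the $i$th summands also shows that, for tame $P$,
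$$\mathbb E[\alpha^{-1}v_iP]=\mathbb EP+O(\rho),\qquad\mathbb E[\alpha^{-1/2}v_ia_iP]=O(\rho\sqrt\alpha)=O(\nu).$$
Since $\|y_i\|\le2\nu$, we obtain
$$\mathbb E\Pi_i=Gx_i+GQ^\top\Theta u_i-G\Sigma x_i-\tfrac12\Gamma x_i+O(\rho\nu),$$
which is the claim. ∎

Apply part (a) to the entries of $Q$ and to $G$. For $k<k_*$, we get
$$n(Y_{k+1}-Y_k)=\mathcal F(Y_k)+\mathcal R_k+M_k+O_\prec(1/n). \tag{S-6}$$
Here $M_k$ is a martingale difference with bounded conditional moments. The bias $\mathcal R_k$ is $\rho$ times a tame polynomial in the $S$'s and $G_k$, and it commutes with rotations.

## S-III. Propagation of Incoherence and Symmetry

**Lemma 3.** *Under the assumptions of either theorem, $x_{k,i}\prec\sqrt\alpha\,n^{-\delta}+\rho\nu$ for all $i$ and all $k\le k_*$. Hence, with probability tending to one, the first condition in (S-1) still holds at $k_*$.*

*Proof.* Both $u_i$ and $x_{0,i}$ are $O_\prec(\sqrt\alpha\,n^{-\delta})$. For a random start, this follows from $x_{0,i}\prec n^{-1/2}$. Apply Lemma 1 to the recursion in Lemma 2(b), using $\alpha\ge1/n$. The resulting bound is smaller than $\nu$ by a power of $n$. ∎

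The next lemma is what permits sparse observations.

**Lemma 4.** *For a random start, simultaneously for all orthogonal $O$ and all $k<k_*$,*
$$\mathcal R_k-\mathcal R_k^O\prec\rho\,\Delta_k,\qquad\text{where}\quad\Delta_k=n^{-1/2}+\max_{j\le k}\|Y_j-Y_j^O\| .$$

*Proof.* Arrange the $S_f$ into tensors $\mathbf S^{l,m}(X)=\kappa_{l+m}\sum_iu_i^{\otimes l}\otimes x_i^{\otimes m}$, and put
$$\mathsf d_p(k)=\max_{j\le k}\ \max_{l+m\le p}\ \|\mathbf S^{l,m}(X_j)-\mathbf S^{l,m}(X_jO)\| .$$
The differences vanish when $m=0$.

We first show that $\mathsf d_p(0)\prec n^{-1/2}$. Write $X_0=\mathsf X(\mathsf X^\top\mathsf X)^{-1/2}$, where $\mathsf X$ has i.i.d. $N(0,1/n)$ entries. Then $\mathsf X^\top\mathsf X=I+O_\prec(n^{-1/2})$. The mean of $\mathbf S^{l,m}(\mathsf X)$ is bounded and invariant under rotations. For $m\ge1$, Rosenthal's inequality shows that the deviation from the mean is
$$\prec\kappa_{l+m}\,n^{-m/2}\Big(\sum_i\|u_i\|^{2l}\Big)^{1/2}\le Cn^{-m/2}\,\kappa_{l+m}/\kappa_{l+1}\le Cn^{-1/2}.$$
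So $\mathbf S^{l,m}(X_0)$ is within $O_\prec(n^{-1/2})$ of an invariant tensor, as required.

Next, for $m\ge1$, Lemma 2(a) gives
$$n(\mathbf S_{k+1}^{l,m}-\mathbf S_k^{l,m})=-K_k^{[m]}\mathbf S_k^{l,m}+\mathcal A\big(Y_k,\mathbf S_k^{l+1,m-1},\mathbf S_k^{l,m-2}\big)+\rho P_k+M_k^{l,m}+O_\prec(1/n).$$
Here $K^{[m]}$ is the sum of the actions of $K$ on the last $m$ tensor slots, so its symmetric part is uniformly positive definite. The map $\mathcal A$ is a polynomial, whose last argument is absent when $m=1$. Its coefficients are bounded, because $\kappa_p/(n\kappa_{p-2})\le1$. The term $P_k$ is a tame polynomial in $G_k$ and the $S$'s of degree at most some $p'$ depending only on $p=l+m$.

By equivariance, the tensors of $X_kO$ satisfy the same recursion, with $Y_k^O$ in place of $Y_k$ and with the last two terms rotated. Rotation preserves the norms of the remainder and of $\bar M_k^{l,m}$, so the following estimates hold for all $O$ at once.

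Subtract the two recursions. All the polynomials involved are Lipschitz on the bounded set of their arguments. Lemma 1 and induction on $m$ therefore give
$$\mathsf d_p(k)\prec\Delta_k+\rho\,\mathsf d_{p'}(k),$$
after enlarging $p'$ to cover all lower degrees. Iterate this a fixed number $j$ of times, with $\rho^j\le n^{-1/2}$. Each $\mathsf d_p$ is bounded, so $\mathsf d_p(k)\prec\Delta_k$ for every fixed $p$.

Finally, $\mathcal R_k^O$ is the bias evaluated at the rotated state, and the bias is $C\rho$-Lipschitz in $G$ and finitely many $S$'s. ∎

With $M_k$ as in (S-6), let $Y(t)=(Q(t),G(t))$ be the piecewise linear path through the points $Y(k/n)=Y_k-\bar M_k$.

**Lemma 5.** *Uniformly on $[0,k_*/n]$, we have $Y(t)-Y_{\lfloor nt\rfloor}\prec n^{-1/2}$ and, away from the grid points,*
$$\dot Y=\mathcal F(Y)+\mathcal E,\qquad\mathcal E=(\mathcal E^Q,\mathcal E^G)\prec\rho . \tag{S-7}$$
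*For a random start, simultaneously for all orthogonal $O$,*
$$\mathcal E(t)-\mathcal E(t)^O\prec n^{-1/2}+\rho\sup_{s\le t}\|Y(s)-Y(s)^O\| . \tag{S-8}$$

*Proof.* On the $k$th interval, $\dot Y=\mathcal F(Y_k)+\mathcal R_k+\bar M_k+O_\prec(1/n)$. By Lemma 1, $Y(t)-Y_k\prec n^{-1/2}$, and therefore $\mathcal E=\mathcal R_k+O_\prec(n^{-1/2})$. Now use Lemma 4. ∎

## S-IV. The Decoupled System

**Lemma 6.** *Let $\ell\le d_1$ and $T_\ell=(\log n)/(2b_\ell)$. Let $(q,g)$ solve (2) with $\theta=\theta_\ell$. The following hold uniformly for $\sqrt n\,q(0)$ in a compact subset of $(0,\infty)$ and large $n$.*

*(a) For all $t\ge0$, $q(t)\asymp\min(1,n^{-1/2}e^{b_\ell t})$ and $|g-\bar g|\le Cq^2$.*

*(b) Until $q$ reaches a small constant, $q(t)=q(0)e^{B_\ell(t)}(1+O(q(t)^2))$.*

*(c) The point $(\sqrt{p_\ell},g_\ell^*)$ is a linearly stable equilibrium, which we call the sink. For each $\varepsilon>0$ there is $L$ such that $(q,g)$ is within $\varepsilon$ of $(0,g_*)$ on $[L,T_\ell-L]$, and within $\varepsilon$ of the sink on $[T_\ell+L,\infty)$.*

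*Proof.* When $g\equiv\tau$, the equation for $q^{-2}$ is linear, and all claims follow from its explicit solution. We treat PETRELS.

The function $u=\log(g/\bar g)$ satisfies $u(0)=0$ and $\frac d{dt}|u|\le-|u|/C+Cq^2$. Hence $|g-\bar g|\le C\sup_{s\le t}q(s)^2$, and
$$\dot q/q=\dot B_\ell+O\Big(\sup_{s\le t}q(s)^2\Big).$$
Choose a small constant $q_\circ$. After a bounded time, and until $q$ reaches $q_\circ$, we have $\dot q/q\ge b_\ell/2$. Up to that hitting time, both $\sup_{s\le t}q(s)^2$ and its time integral are therefore $O(q(t)^2)$. This proves (b), and it proves (a) up to the hitting time, which is $T_\ell+O(1)$.

At an equilibrium with $q>0$, the first equation gives $1+\theta q^2=2(1+\theta)/(2+g)$. The second then gives $\mu=2(1+\theta)g(1+g)/(2+g)$, whose right side is strictly increasing in $g$. So $(q^2,g)=(p_\ell,g_\ell^*)$. We have $p_\ell>0$ exactly when $\mu<2\theta(1+2\theta)$, that is, when $b_\ell>0$.

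In the variables $(\log q,g)$, with $s=1+\theta q^2$, the Jacobian there is
$$\begin{pmatrix}-\theta q^2g(2+g)&-gs/2\\-2\theta q^2g^2(1+g)&-g(1+2g)s\end{pmatrix}.$$
Its trace is negative. Its determinant is $\theta q^2g^2s\,[(2+g)(1+2g)-g(1+g)]>0$. So this equilibrium is linearly stable.

The only other equilibrium in the invariant rectangle is the saddle $(0,g_*)$. Its stable manifold is the line $q=0$, so it has no homoclinic orbit. After division by $qg$, the vector field has negative divergence on $q,g>0$, so Dulac's criterion excludes periodic orbits. By the Poincaré–Bendixson theorem, every orbit with $q>0$ converges to the sink.

Since the sink is asymptotically stable, this convergence is uniform over the compact set of starting points $\{q_\circ\}\times[g_-,g_+]$. Along those orbits $q$ is bounded below. This completes (a) and (c). ∎

## S-V. The Initial Phase

In this section and the next, the start is random. Let $L_0\ge\max(1,b_1)$ be a Lipschitz constant for $\mathcal F$ on a ball containing the unit neighborhood of all regular pairs $Y$. Put $k_0=\lfloor c_0n\log n\rfloor$ and $t_0=k_0/n$, where $c_0>0$ is so small that
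$$e^{(L_0+1)t_0}\le\rho^{-1/10}.$$

Define the scalar function $H_0$ by $H(0,hI)=H_0(h)I$. For PETRELS, $H_0'(g_*)=-g_*(1+2g_*)<0$. For $t\le t_0$, put $h=\operatorname{tr}G/d$ and $E=G-hI$. For the other two algorithms, $h\equiv\tau$ and $E\equiv0$, and these variables can be ignored throughout.

Let $\Xi$ be the $d_1\times d$ matrix whose $\ell$th row is $\sqrt{n/\gamma_\ell}\,e^{-B_\ell(t_0)}$ times the $\ell$th row of $Q(t_0)$.

**Lemma 7.** *With probability tending to one, $k_*>k_0$. On $[0,t_0]$,*
$$\|Q\|+\|E\|\prec n^{-1/2}\rho^{-1/10},\qquad G-\bar gI\prec\rho^{9/10}. \tag{S-9}$$
*At time $t_0$, the matrix $E$ and the rows $\ell>d_1$ of $Q$ are $O_\prec(n^{-1/2})$. Finally, $\Xi$ converges in law to a standard Gaussian matrix.*

*Proof.* We have $Q_0\prec n^{-1/2}$. Work first up to time $\min(t_0,k_*/n)$. Compare $Y$ with the exact solution $(0,\bar gI)$, using (S-7) and Gronwall's inequality. This gives the second bound in (S-9).

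Comparing $Y$ with $Y^O$ in the same way, now using (S-8), gives $Y-Y^O\prec n^{-1/2}\rho^{-1/10}$. The Haar average of $Y^O$ is $(0,hI)$, so the first bound follows. These bounds and Lemma 3 keep the state regular. Hence $k_*>k_0$, outside an event of probability smaller than any power of $1/n$.

Averaging (S-8) over $O$ now shows that $\mathcal E^Q$ and the traceless part of $\mathcal E^G$ are $O_\prec(n^{-1/2})$. Put $\mathsf B(t)=\operatorname{diag}(\dot B_\ell(t))$. By (S-9),
$$F(Q,G)=\mathsf BQ+O_\prec(n^{-1/2}\rho^{1/2}), \tag{S-10}$$
$$H(Q,G)=H_0(h)I+H_0'(\bar g)E+O_\prec(n^{-1/2}).$$
Therefore $\dot Q=\mathsf BQ+O_\prec(n^{-1/2})$ and $\dot E=H_0'(\bar g)E+O_\prec(n^{-1/2})$. The propagators for $E$ and for the rows $\ell>d_1$ are bounded, and $t_0=O(\log n)$. This proves the bounds at $t_0$.

For the limit law, return to (S-6). Lemma 4 with $O=-I$ shows that the $Q$-component of $\mathcal R_k$ is $O_\prec(n^{-1/2}\rho^{1/2})$. The estimate (S-10) also holds at $Y_k$. Discrete variation of constants gives, for the $\ell$th row with $\ell\le d_1$,
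$$\sqrt n\,e^{-B_\ell(t_0)}Q_{k_0,\ell}=\sqrt n\,Q_{0,\ell}+\frac1{\sqrt n}\sum_{k<k_0}e^{-B_\ell(k/n)}M^Q_{k,\ell}+o_{\mathbb P}(1).$$
Replacing $Q_{k_0}$ by $Q(t_0)$ costs $O_\prec(e^{-b_\ell t_0})=o_{\mathbb P}(1)$.

By (S-5) and (S-9),
$$M_k^Q=\bar g(k/n)\big(\alpha^{-1/2}U^\top\Omega\mathbf a+\mathbf c\big)\xi^\top+o(1)$$
in conditional $L^2$, uniformly for $k<k_0$, with probability tending to one. The vectors $\alpha^{-1/2}U^\top\Omega\mathbf a$ and $\xi$ have identity covariances and cross-covariance $Q_k=o(1)$. Their fourth cumulants are $O(\rho^2)$, by (S-2). So the entries of $M_k^Q$ are asymptotically uncorrelated, with conditional variance $\bar g^2(1+\theta_\ell)+o(1)$ in row $\ell$.

We use the martingale central limit theorem [16] in the following form. If the summed conditional covariances converge in probability to a constant matrix, and the summed fourth moments tend to zero, then the sum is asymptotically Gaussian with that covariance. Here the summed fourth moments are $O(1/n)$.

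Applying the theorem conditionally on $X_0$ shows that the limit is independent of that of $\sqrt n\,Q_0$, which is standard Gaussian. The total variance of each entry in row $\ell$ is $\gamma_\ell$. ∎

We can now define $\chi_\ell^{(n)}$. For each group $\{j+1,\dots,j+m\}$, project the corresponding rows of $\Xi$ onto the orthogonal complement of its first $j$ rows. Let $\chi_{j+1}^{(n)}\ge\dots\ge\chi_{j+m}^{(n)}$ be the squared singular values of the result.

For a standard Gaussian matrix, conditionally on the first $j$ rows, the projected rows are independent standard Gaussian vectors in a space of dimension $d-j$. Lemma 7 and the continuous mapping theorem therefore prove Theorem 1(b).

## S-VI. Proof of Theorem 1(a)

Let $b'=b_{d_1}/2$, or $b'=1$ if $d_1=0$, and put $t_1=(\log n)/(2b')$. Choose $c>0$ so small that each of
$$\rho^{3/4},\qquad e^{-b't_0},\qquad e^{-(b_i-b_j)t_0}\quad(b_i>b_j>0)$$
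is $O(n^{-4c})$.

Fix $\Lambda>1$. We work on the event that the singular values of $\Xi$ lie in $[1/\Lambda,\Lambda]$, and that the estimates of Lemmas 3, 5 and 7 hold with a factor $n^{\varepsilon}\le\min(n^c,\rho^{-1/10})$. The lower limit of its probability tends to one as $\Lambda\to\infty$. The rest of the argument is deterministic. Constants may depend on $\Lambda$, but $c$ does not.

### A. Weights and a Moving Frame

Let $(q_\ell,g_\ell)$ be the solutions of (2) in the theorem, with $(q_\ell,g_\ell)=(0,\bar g)$ for $\ell>d_1$. Define $D(t)=\operatorname{diag}(w_\ell(t))$ by
$$w_\ell=q_\ell\quad(\ell\le d_1),\qquad w_\ell=\min(1,n^{-1/2}e^{b't})\quad(\ell>d_1).$$
By Lemma 6,
$$w_j\le Cw_i\ \ (i<j),\qquad w_\ell(s)\le Cw_\ell(t)\ \ (s\le t),\qquad|\dot w_\ell/w_\ell|\le C. \tag{S-11}$$
Moreover, $n^{-1/2}/w_\ell=O(n^{-4c})$ for $t\ge t_0$, and $w_\ell\asymp1$ for $t\ge t_1$.

Multiply $Q(\cdot)$ and $\mathcal E^Q$ on the left by a constant orthogonal matrix that acts within the groups. Choose it so that, in each group, the projected rows of $\Xi$ become orthogonal with squared lengths $\chi_\ell^{(n)}$. This matrix commutes with $\Theta$. It therefore preserves (S-7), (S-8), the bounds of Lemma 7 and the singular values of $Q$.

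For $t\ge t_0$, choose an absolutely continuous orthogonal $V(t)$ such that the first $d_1$ rows of $\hat Q=QV$ have the form $(\mathsf L\ \ 0)$, with $\mathsf L$ lower triangular with positive diagonal. This is possible while those rows are independent. Gram–Schmidt determines the first $d_1$ columns of $V$. We transport the other columns so that the skew matrix $J=V^\top\dot V$ has $J_{ij}=0$ for $i,j>d_1$.

Put $\hat{\mathcal E}=\mathcal E^V$. Continue $h$ beyond $t_0$ by the first equation below, and put $E=G-hI$ and $\hat E=V^\top EV$. Then
$$\begin{aligned}
\dot h&=H_0(h)+\hat{\mathcal E}^G_{dd},\\
\dot{\hat Q}&=F(\hat Q,hI+\hat E)+\hat{\mathcal E}^Q+\hat QJ,\\
\dot{\hat E}&=H(\hat Q,hI+\hat E)-H_0(h)I+\big(\hat{\mathcal E}^G-\hat{\mathcal E}^G_{dd}I\big)+\hat EJ-J\hat E .
\end{aligned}\tag{S-12}$$
Preservation of the triangular form requires
$$J_{ij}=-\big[\mathsf L^{-1}(F+\hat{\mathcal E}^Q)_{\rm top}\big]_{ij}\qquad(i\le d_1,\ i<j), \tag{S-13}$$
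where "top" means the first $d_1$ rows.

Let $\mathbf z$ consist of $h$, the entries $\hat Q_{ij}/w_j$ that are not forced to vanish, and the entries $\hat E_{ij}/w_j$ with $i\le j$. Let $\bar{\mathbf z}$ be the same vector for
$$h=\bar g,\qquad\hat Q=\operatorname{diag}(q_\ell),\qquad\hat E=\operatorname{diag}(g_\ell-\bar g).$$
This is an exact solution of (S-12) with $\mathcal E=0$ and $J=0$. By Lemma 6(a), $\bar{\mathbf z}$ is bounded.

We claim that, in a fixed small neighborhood of $\bar{\mathbf z}(t)$,
$$\dot{\mathbf z}=\Phi_t(\mathbf z)+O(\mathsf e),\qquad\mathsf e:=|\hat{\mathcal E}^G_{dd}|+\|\hat{\mathcal E}^QD^{-1}\|+\|(\hat{\mathcal E}^G-\hat{\mathcal E}^G_{dd}I)D^{-1}\|, \tag{S-14}$$
where the first two derivatives of $\Phi_t$ are bounded uniformly in $t$ and $n$.

Indeed, by (S-11) and the symmetry of $\hat E$, the matrices $\hat QD^{-1}$ and $\hat ED^{-1}$ are bounded linear functions of $\mathbf z$. Every matrix product in the expansions of $F$ and $H-H_0I$ ends on the right with $\hat Q$ or $\hat E$. So $FD^{-1}$ and $(H-H_0I)D^{-1}$ are polynomials in $\mathbf z$ with bounded coefficients.

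Next, the leading $d_1\times d_1$ block $\mathsf T$ of $\hat QD^{-1}$ is close to $I$, and (S-13) reads
$$J_{ij}=-\frac{w_j}{w_i}\big[\mathsf T^{-1}(F+\hat{\mathcal E}^Q)_{\rm top}D^{-1}\big]_{ij}.$$
The entries of $J$ and $DJD^{-1}$ thus involve only the bounded factors $1$, $w_j/w_i$ and $(w_j/w_i)^2$, with $i<j$. Up to $O(\mathsf e)$, both matrices are smooth functions of $\mathbf z$ with bounded derivatives, and these functions vanish at $\bar{\mathbf z}$. Multiplying the last two equations of (S-12) on the right by $D^{-1}$ proves (S-14). We have also shown that
$$\|DJD^{-1}\|\le C\big(\|\mathbf z-\bar{\mathbf z}\|+\mathsf e\big). \tag{S-15}$$

Finally, the initial deviation satisfies
$$\|\mathbf z(t_0)-\bar{\mathbf z}(t_0)\|=O(n^{-3c}). \tag{S-16}$$
To check this, take the coordinates in turn.

- For $\ell\le d_1$, we have $\hat Q_{\ell\ell}(t_0)=q_\ell(0)e^{B_\ell(t_0)}$. By Lemma 6(b), this is $q_\ell(t_0)(1+O(\rho))$.
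- For $i<j\le d_1$, the entry $\hat Q_{ji}/w_i$ vanishes if $\theta_i=\theta_j$. Otherwise it is $O(e^{-(b_i-b_j)t_0})$.
- The remaining coordinates are controlled by Lemmas 6(a) and 7.

### B. Linear Stability

**Lemma 8.** *The propagator $\mathcal U(t,s)$ of the linearization of $\Phi_t$ along $\bar{\mathbf z}$ satisfies*
$$\sup_{t_0\le t\le k_n/n}\Big(\|\mathcal U(t,t_0)\|+\int_{t_0}^t\|\mathcal U(t,s)\|\,ds\Big)\le n^{o(1)} .$$

*Proof.* The variation of $h$ evolves autonomously at the rate $H_0'(\bar g)$, which tends to a negative limit. It enters the other equations with bounded coefficients. By variation of constants, it suffices to treat those equations with the variation of $h$ set to zero.

Since the reference solution is diagonal, they split into blocks indexed by the unordered pairs $\{i,j\}$. For Oja's method and GROUSE, only the $\hat Q$-coordinate of each block is present.

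By Lemma 6(c), outside bounded windows around the times $T_\ell$, each $(q_\ell,g_\ell)$ is close to $(0,g_*)$ or to its sink. If $i<j$ and $j$ is at its sink, then so is $i$. We compute the blocks at these limiting values.

*Case 1: $i,j>d_1$.* The coordinates decouple. Their limiting rates are $b_i\le0$ for $\hat Q_{ij}$ and $H_0'(g_*)<0$ for $\hat E_{ij}$. The weights subtract $\dot w_j/w_j\in\{b',0\}$ from each rate.

*Case 2: $i=j\le d_1$.* Write (2) as $\dot q=q\phi$, $\dot g=\psi$. The block is
$$\begin{pmatrix}q\phi_q&q\phi_g\\\psi_q&\psi_g-\phi\end{pmatrix}.$$
At $(0,g_*)$ it equals $\operatorname{diag}(0,H_0'(g_*)-b_i)$. At the sink it is similar to the stable Jacobian of Lemma 6.

*Case 3: $i\le d_1$ and $i<j$.* Put $e_\ell=\theta_\ell(1-q_\ell^2)$ and $m_\ell=g_\ell(1+\theta_\ell q_\ell^2)$. Write $y=\hat Q_{ji}$ and $z=\hat E_{ij}$. To first order in $(y,z)$,
$$\begin{aligned}
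\Gamma_{ij}&=g_ig_j\theta_jq_jy+(m_i+m_j)z,\\
J_{ji}&=F_{ij}/q_i=e_iz-g_j\theta_jq_jy-\tfrac12\Gamma_{ij},\\
\dot y&=g_i\big(\theta_j-\theta_iq_i^2-\theta_jq_j^2-\tfrac12m_i\big)y+q_j\big(e_jz-\tfrac12\Gamma_{ij}+J_{ji}\big),\\
\dot z&=\big(\mu-\tfrac12(g_im_i+g_jm_j)\big)z-\big(1+\tfrac12(g_i+g_j)\big)\Gamma_{ij}-(g_i-g_j)J_{ji}.
\end{aligned}$$
Since $\dot q_i/q_i=g_i(e_i-m_i/2)$, the block for $(y/q_i,\,z/w_j)$ is
$$\begin{pmatrix}-\mathsf a&\dfrac{q_jw_j}{q_i}(e_i+e_j-m_i-m_j)\\[2mm]-\dfrac{q_iq_j}{w_j}\,\theta_jg_j^2(1+g_i)&-\mathsf a'-\dot w_j/w_j\end{pmatrix},$$
where
$$\begin{aligned}
\mathsf a&=g_i(\theta_i-\theta_j)+\theta_jq_j^2(g_i+g_j+g_ig_j),\\
\mathsf a'&=(m_i+m_j)(1+g_j)+\tfrac12(g_im_i+g_jm_j)+(g_i-g_j)e_i-\mu .
\end{aligned}$$
At the limiting values, $\mu=m_i(1+g_i)=m_j(1+g_j)$, and either $g_i=g_j$ or $e_i=m_i/2$. Hence
$$\mathsf a'=\mu+\tfrac12g_j(m_i+m_j).$$

If $j$ is at $(0,g_*)$, the upper right entry is $O(q_j)$ and vanishes in the limit. The eigenvalues are then $-g_i(\theta_i-\theta_j)\le0$ and a negative number. The first is strictly negative when $j>d_1$.

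If both indices are at their sinks, the trace is negative. The product of the off-diagonal entries is
$$\big[\theta_jq_j^2g_j(1+g_i)\big]\cdot\big[\tfrac12g_j(m_i+m_j)\big]<\mathsf a\,\mathsf a',$$
so the determinant is positive.

In summary, the limiting blocks form a finite list of matrices with spectra in the closed left half-plane. If no $b_\ell$ vanishes, those that occur after $t_1$ have spectra in the open left half-plane.

Fix $\varepsilon>0$. Each matrix $\mathsf M$ in the list satisfies $\|e^{t\mathsf M}\|\le C_\varepsilon e^{\varepsilon t}$. By Gronwall's inequality, a coefficient matrix within $\varepsilon/C_\varepsilon$ of $\mathsf M$ has a propagator bounded by $C_\varepsilon e^{2\varepsilon t}$. Our blocks are that close outside a bounded number of windows, whose lengths do not depend on $n$. Inside the windows the coefficients are bounded. Thus $\|\mathcal U(t,s)\|\le C_\varepsilon'e^{2\varepsilon(t-s)}$.

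Since $\varepsilon$ is arbitrary, the propagator is $n^{o(1)}$ over times $O(\log n)$. This settles the case in which some $b_\ell$ vanishes. Otherwise, the same argument gives $\|\mathcal U(t,s)\|\le Ce^{-(t-s)/C}$ for $t\ge s\ge t_1$, and the lemma follows. ∎

### C. Closing the Estimates

For $t_0\le s\le t$, put
$$\Psi(s,t)=D(s)V(s)^\top V(t)D(t)^{-1}.$$
Let $[t_0,t']\subset[t_0,k_*/n]$ be the maximal interval on which
$$\|\mathbf z(t)-\bar{\mathbf z}(t)\|\le n^{-2c},\qquad\|\Psi(s,t)\|\le\rho^{-1/4}\quad\text{for }t_0\le s\le t\le t_1. \tag{S-17}$$
Both bounds hold strictly at $t_0$, by (S-16). The first keeps $\mathsf L$ invertible, so the frame is defined throughout. We will improve both bounds.

We first show that $\mathsf e=O(n^{-3c})$ on $[t_0,t']$. For $t\ge t_1$, this follows from (S-7), because the weights are bounded below. So let $t\le t_1$. For every $s\le t$,
$$\|Q(s)V(t)D(t)^{-1}\|+\|E(s)V(t)D(t)^{-1}\|\le C\rho^{-1/4}. \tag{S-18}$$
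For $s\le t_0$, this follows from (S-9). For $s\ge t_0$, the two matrices are $\hat Q(s)D(s)^{-1}\Psi(s,t)$ and $V(s)\hat E(s)D(s)^{-1}\Psi(s,t)$, so it follows from (S-17).

Let $O'$ be an orthogonal matrix that acts only on the coordinates $\ell,\dots,d$, and put $O=V(t)O'V(t)^\top$. The scalar part $hI$ of $G$ is invariant under $O$. By (S-11) and (S-18), for all $s\le t$,
$$\|Y(s)-Y(s)^O\|\le\|Q(s)(I-O)\|+2\|E(s)(I-O)\|\le C\rho^{-1/4}w_\ell(t).$$
Since (S-8) holds for all $O$ simultaneously, it gives
$$\|\hat{\mathcal E}(t)-\hat{\mathcal E}(t)^{O'}\|\le Cn^c\big(n^{-1/2}+\rho^{3/4}w_\ell(t)\big)\le Cn^{-3c}w_\ell(t).$$

Take $O'$ to be the sign change of coordinate $\ell$. This bounds column $\ell$ of $\hat{\mathcal E}^Q$ and the off-diagonal entries in column $\ell$ of $\hat{\mathcal E}^G$. Then take $O'$ to be the transposition of coordinates $\ell$ and $d$. This bounds $\hat{\mathcal E}^G_{\ell\ell}-\hat{\mathcal E}^G_{dd}$. Finally, (S-7) bounds $\hat{\mathcal E}^G_{dd}$. Hence $\mathsf e=O(n^{-3c})$.

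Variation of constants in (S-14), together with (S-16) and Lemma 8, now yields
$$\|\mathbf z-\bar{\mathbf z}\|\le n^{o(1)}\big(n^{-3c}+n^{-4c}\big)=o(n^{-2c}).$$

Next, $\partial_t\Psi=\Psi\,(DJD^{-1}-\dot DD^{-1})$, so
$$\Psi(s,t)=D(s)D(t)^{-1}+\int_s^t\Psi(s,u)\,(DJD^{-1})(u)\,D(u)D(t)^{-1}\,du .$$
By (S-11), (S-15) and Gronwall's inequality, $\|\Psi(s,t)\|\le C\exp(Cn^{-2c}t_1)=O(1)$ for $t\le t_1$.

Both bounds in (S-17) have improved, so $t'=k_*/n$ by continuity. Up to the rotations used above, $Y_{k_*}$ is within $o(1)$ of a diagonal pair with entries in the invariant rectangle. With Lemma 3, this shows that the state at $k_*$ is regular. Hence $k_*=k_n$.

For $k_0\le k\le k_n$, Lemma 5 and (S-17) show that $Q_k$ is within $O(n^{-2c})$ of $\operatorname{diag}(q_\ell(k/n))$, up to orthogonal factors on both sides. Weyl's inequality gives the claimed bound on its singular values. For $k\le k_0$, both $Q_k$ and the $q_\ell$ are $O(n^{-2c})$, by (S-9) and Lemma 6. Letting $\Lambda\to\infty$ completes the proof. ∎

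## S-VII. Proof of Theorem 2

When $G=\tau I$, the last two conditions in (S-1) always hold. By Lemma 3, $k_*=k_n$ with probability tending to one. Put $\mathsf B=\operatorname{diag}(b_\ell)$. By (S-7), the matrix $P(t)=Q(t)Q(t)^\top$ satisfies
$$\dot P=\mathsf BP+P\mathsf B-\tau(2+\tau)P\Theta P+O_\prec(\rho).$$
The matrix $P^\circ=Q^\circ Q^{\circ\top}$ solves the same equation without the error term, from the same initial value. As observed in [1], its inverse is explicit:
$$P^\circ(t)^{-1}=e^{-t\mathsf B}P(0)^{-1}e^{-t\mathsf B}+\tau(2+\tau)\,\Theta\int_0^te^{-2s\mathsf B}\,ds .$$
Since $I\preceq P(0)^{-1}\preceq CI$, the matrix $P^\circ(t)$ lies between two diagonal matrices that do not depend on $n$. Both converge to $\operatorname{diag}(p_1,\dots,p_{d_1},0,\dots,0)$.

At this limit, the linearized equation multiplies the $(i,j)$ entry by $-|b_i|-|b_j|<0$. Hence the linearization along $P^\circ$ has a propagator bounded by $Ce^{-(t-s)/C}$. Variation of constants gives
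$$\sup_{s\le t}\|P-P^\circ\|\le C\sup_{s\le t}\|P-P^\circ\|^2+O_\prec(\rho).$$
The left side is continuous in $t$ and vanishes at $t=0$, so it is $O_\prec(\rho)$ throughout. Lemma 5 transfers this bound to $Q_kQ_k^\top$. Taking $\delta'>\delta-\varepsilon$ completes the proof. ∎
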